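# The continuum limit of Bernstein collocation at equidistant nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial of degree $N$ is poorly controlled by its behaviour at $N+1$ equidistant points. The Bernstein method of Cichella, Kaminer, Walton, Hovakimyan and Pascoal imposes the dynamics of an optimal control problem at exactly these points, and its consistency theory assumes that the discrete solutions converge.

This paper determines which continuous problem the method solves as $N\to\infty$, for nonlinear control-affine systems with convex constraints. The horizon $[0,1]$ breaks into three zones that do not depend on the problem. The dynamics hold on the central interval of length $\sqrt2/2$. On the rest of the central interval of length $\sqrt3/2$, the state may split into branches that obey the dynamics only on average. Outside that interval the dynamics disappear. We also show that uniformly convergent solutions are bound by the dynamics only on the central interval of length $\sqrt{1-\pi^{-2}}$, which disproves the consistency theorem as stated. Finally, we find the limit for chains of integrators, where each equation survives on its own explicit interval.

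## 1 Introduction

Direct methods replace an optimal control problem by a sequence of nonlinear programs. The basic question about such a sequence is whether its optimal values approach that of the original problem [1]. For Gauss collocation, convergence rates are known under smoothness and coercivity conditions [2]. It is also known that a careless high-order discretization can have infeasible limits [3].

In the method of [4], states and inputs are Bernstein polynomials of degree $N$, and the constraints are imposed, up to a tolerance, at the nodes $j/N$. Theorem 2 of [4] asserts that *if* the discrete minimizers converge uniformly to a regular limit, then that limit is optimal. Related results appear in [5, 6]. The most recent work [7] treats a different program, with constraints on the Bernstein coefficients, and also assumes convergence.

Equidistant nodes give reason for caution. Polynomials bounded on them can be exponentially large in between [8, 9]. Rakhmanov [10, 11] identified the central interval on which this does not happen, together with the equilibrium measure that governs it. Local aliasing in polynomial sampling has recently been studied by Huang [12]. These results suggest that the method can fail, but they do not say what an optimizer gains.

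We therefore ask: *does the program of [4] have a limit, and if so, what is it?* To our knowledge this question has not been considered. We show that the limit is an explicit optimal control problem, different from the original one. For convex problems the optimal values converge to

$$E_*+\Big(1-\frac{\sqrt3}{2}\Big)F_*+V_J .$$

Here $E_*$ and $F_*$ are the least admissible end point and running costs, with the dynamics ignored. The term $V_J$ is the optimal cost, with free end points, on the central interval of length $\sqrt3/2$.

The mechanism is aliasing. The program controls both $x_N$ and $\dot x_N$ at each node. Such polynomials can oscillate near time $t$ with frequencies up to $\pi\sigma(t)N$, where $\sigma$ is Rakhmanov's density for twice as many nodes as degrees of freedom. Where $\sigma>1$, the wave $\cos\pi Nt$ changes the nodal states without changing the nodal velocities. Where $\sigma$ reaches $2$, the wave $\sin 2\pi Nt$ does the opposite. Most of the work lies in showing that an optimizer can exploit nothing beyond waves of this kind.

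Section 2 states the polynomial estimates, and Section 3 recalls the method. Section 4 introduces the limit problem, and Section 5 proves convergence to it. Sections 6 and 7 treat uniform limits and flat systems. Examples follow in Section 8 and conclusions in Section 9. The polynomial estimates are proved in the Appendix.

## 2 Notation and mathematical background

Let $t_j=j/N$ and $w=1/(N+1)$, and let $\Pi_N$ be the polynomials of degree at most $N$. Throughout, $N$ is large. *Smooth* means $\mathcal C^\infty$, and *near* a set means on a neighbourhood of it. The symbol $O(N^{-\infty})$ means $O(N^{-A})$ for every $A$. Scalar results are applied to vectors componentwise. We write

$$\omega_s(t)=e^{\mathrm i\pi sNt},\qquad [p]_m=\max_{0\le j\le N,\ 0\le k<m}|p^{(k)}(t_j)|,\qquad [p]_\infty=\max_{[0,1]}|p| .$$

Complex numbers are written $\zeta=\tau+\mathrm iy$, and $\Omega=\{-1\le\tau\le2,\ |y|\le\frac12\}$.

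### 2.1 Densities and windows

Put $\varphi(t)=2\sqrt{t(1-t)}$. For integers $m\ge2$, define on $(0,1)$

$$\sigma_m=\frac{2m}{\pi}\arcsin\min\Big\{1,\frac1{m\varphi}\Big\},\qquad \sigma_\infty=\frac{2}{\pi\varphi}.$$

Up to normalization, $\sigma_m$ is Rakhmanov's density [10] for the ratio $1/m$ of degree to nodes. For finite $s$ with $1\le s\le m$, define the *windows*

$$J_m(s)=\Big\{t:\ \varphi(t)\,m\sin\frac{\pi s}{2m}\ge1\Big\},\qquad J_\infty(s)=\Big\{t:\ \varphi(t)\,\frac{\pi s}{2}\ge1\Big\}.$$

They are closed intervals centred at $1/2$, and they grow with $s$. Let $B_m=J_m(m)$ and $B_\infty=[0,1]$. Then $\sigma_m<s$ in the interior of $J_m(s)$, and $\sigma_m>s$ on $B_m\setminus J_m(s)$.

We abbreviate $J(s)=J_2(s)$. In particular,

$$J(1)=\Big[\tfrac12-\tfrac{\sqrt2}4,\ \tfrac12+\tfrac{\sqrt2}4\Big],\qquad J(2)=\Big[\tfrac12-\tfrac{\sqrt3}4,\ \tfrac12+\tfrac{\sqrt3}4\Big].$$

The potential of a density $\sigma$ is $U_\sigma(\zeta)=\int_0^1\log|\zeta-t|\,\sigma(t)\,dt$.

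**Property 1 (Equilibrium).** *For $2\le m\le\infty$, the density $\sigma_m$ has mass one, and $U_{\sigma_m}=\ell_m+G_m$ with $\ell_m$ constant. The function $G_m$ is continuous, zero on $B_m$ and positive elsewhere in $\mathbb C$.*

Indeed, the interval $\{\varphi\ge a\}$ has arcsine density $2/(\pi\sqrt{\varphi^2-a^2})$. The potential of this density is a constant plus the Green function of the interval [13]. The density $\sigma_\infty$ is the case $a=0$, and $\sigma_m$ is the average over $0<a<1/m$.

**Property 2 (Vertical growth).** *As $y\to0$, the quotient $(G_m(\zeta)-G_m(\tau))/|y|$ tends to $\pi\sigma_m(\tau)$, locally uniformly in $\tau\in(0,1)$. Moreover, $G_m(\zeta)/|y|\to\infty$ as $\zeta$ approaches a real point outside $B_m\cap(0,1)$.*

The first claim follows from

$$U_\sigma(\zeta)-U_\sigma(\tau)=\int_0^1\tfrac12\log\Big(1+\frac{y^2}{(\tau-t)^2}\Big)\sigma(t)\,dt,\tag{1}$$

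whose kernel is $\pi|y|$ times an approximate identity. The second follows from Property 1, except at the points $0$ and $1$ when $m=\infty$. There, write $2\zeta-1=\cos(\theta+\mathrm iG_\infty)$ with $\theta$ real. Then

$$2|y|=|\sin\theta|\sinh G_\infty,\tag{2}$$

and both $\sin\theta$ and $G_\infty$ tend to zero.

### 2.2 Polynomials on equidistant nodes

In the following lemmas $2\le m\le\infty$. The first is a version of Rakhmanov's bounds [11] for derivative data, with a polynomial loss.

**Lemma 1 (Growth).** *There is $C=C(m)$ such that, for $p\in\Pi_N$ and nonreal $\zeta\in\Omega$,*

$$|p(\zeta)|\le (N/|y|)^C\,e^{NG_m(\zeta)}\,[p]_m .$$

**Lemma 2 (Summation by parts).** *Let $p_N\in\Pi_N$ with $[p_N]_m$ bounded, and let $\beta\ge0$.*

*(i) Let $\nu\ge1$ and $k\ge0$ be integers. Let $\psi$ be smooth, with compact support in the interior of $B_m$ on which $\sigma_m+\beta<2\nu$. Then, uniformly for $|s|\le\beta$,*

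$$\sum_{i=1}^{\nu}c_iN^{2-2i}\sum_{j=0}^N\big(\psi\,\omega_s\,p_N^{(k)}\big)^{(2i-1)}(t_j)=O(N^{-\infty}),$$

*where $c_1=1$ and the $c_i$ depend only on $\nu$.*

*(ii) Let $m=2$, and let $g$ be a Schwartz function with Fourier transform supported in $[-\pi\beta,\pi\beta]$. Then, uniformly for $t$ in compact subsets of $\{\sigma_2+\beta<2\}$,*

$$N\sum_{j=0}^Ng'(Nt-j)\,p_N(t_j)=\sum_{j=0}^Ng(Nt-j)\,\dot p_N(t_j)+O(N^{-\infty}).$$

**Lemma 3 (Available frequencies).** *Let $a$ be smooth on $[0,1]$. Suppose that $s=0$, or that $a$ vanishes near a window $J_m(s_0)$ with $s_0\ge|s|$. Then for every $A$ there are $p_N\in\Pi_N$ with*

$$[p_N-a\,\omega_s]_m=O(N^{-A}).$$

*For $m=\infty$, the derivative of the difference satisfies the same bound.*

## 3 Problem formulation

The two problems of [4] are as follows.

**Problem 1 (Problem $P$).** Minimize $E(x(0),x(1))+\int_0^1F(x,u)\,dt$ subject to

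$$\dot x=f(x,u),\qquad e(x(0),x(1))=0,\qquad h(x,u)\le0 .$$

**Problem 2 (Problem $P_N$).** Over vector polynomials $x_N,u_N$ of degree at most $N$, with $z_j=(x_N(t_j),u_N(t_j))$, minimize

$$I_N=E(x_N(0),x_N(1))+w\sum_{j=0}^NF(z_j)$$

subject to $e(x_N(0),x_N(1))=0$ and

$$\|\dot x_N(t_j)-f(z_j)\|\le\delta_N,\qquad h(z_j)\le\delta_N\mathbf 1,\qquad j=0,\dots,N .$$

Let $V_N$ be the infimum in Problem $P_N$, with $\inf\emptyset=+\infty$. We always assume $\delta_N\to0$.

**Assumption 1.** $E$, $F$, $e$ and $h$ are locally Lipschitz, and $f$ is smooth.

**Assumption 2.** $f$ is affine in $u$, and $F$ is convex in $u$. The components of $h$ are convex, and the sets $K_c=\{h\le c\mathbf 1\}$ are compact.

No convexity in $x$ is required of $f$ or $F$.

**Remark 1.** The tolerance in [4, Theorem 1] is built from moduli of continuity at $N^{-1/2}$. Unless the reference solution is constant, it is at least a multiple of $N^{-1/2}$, so $N\delta_N\to\infty$.

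## 4 The limit problem

In the limit, consecutive nodes may follow different curves. A *system of $q$ branches* is a family of smooth pairs $(x^r,u^r)$ on $[0,1]$, indexed by $r\in\mathbb Z/q\mathbb Z$. Node $j$ will follow branch $j\bmod q$. For any quantity $a^r$ attached to the branches, put

$$\hat a_l=\frac1q\sum_r e^{-2\pi\mathrm ilr/q}a^r,\qquad \langle a\rangle=\hat a_0 .$$

**Problem 3 (Problem $P_\infty(c)$).** Over all $q\ge1$ and all systems of $q$ branches with common end points $x^r(0)=\bar x_0$ and $x^r(1)=\bar x_1$, minimize

$$E(\bar x_0,\bar x_1)+\int_0^1\langle F(x,u)\rangle\,dt$$

subject to $e(\bar x_0,\bar x_1)=0$, $h(x^r,u^r)\le c\mathbf 1$, and

$$(x^r,u^r)\ \text{is independent of } r\quad\text{near } J(1),\tag{3}$$

$$\hat x_l=0\quad\text{near } J(2-2l/q),\qquad 1\le l\le q/2,\tag{4}$$

$$\langle\dot x-f(x,u)\rangle=0\quad\text{near } J(2).\tag{5}$$

Let $V(c)$ be the infimum. It is nonincreasing in $c$, and we write $V(0+)=\lim_{c\downarrow0}V(c)$.

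On $J(1)$ there is a single trajectory, and it solves the differential equation. Just outside $J(1)$ it may split in two. Condition (4) releases further patterns as $t$ moves outward. Outside $J(2)$ there are no dynamics.

## 5 Feasibility and convergence of Problem $P_N$

We first show that polynomials realize every admissible system of branches. We then show that polynomials can do no better.

**Theorem 1 (Feasibility).** *Let Assumption 1 hold, and take a system admissible for $P_\infty(c)$. There are $x_N,u_N$ of degree at most $N$, with $x_N(0)=\bar x_0$ and $x_N(1)=\bar x_1$, such that uniformly in $j$*

$$z_j=(x^j,u^j)(t_j)+O(1/N),\qquad \dot x_N(t_j)=f(z_j)+O(1/N).$$

*Their costs $I_N$ converge to the cost of the system. If $q=1$, both errors can be made $O(N^{-A})$ for any given $A$.*

**Proof:** Let $d^r=f(x^r,u^r)-\dot x^r$. For $-q/2<l\le q/2$ with $l\neq0$, put $s=2l/q$ and $s^*=s-2\operatorname{sgn}s$. Define

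$$v_N=\hat x_0+\hat d_0\frac{\sin2\pi Nt}{2\pi N}+\sum_{l\ne0}\Big(\hat x_l\,\frac{s^*\omega_s-s\,\omega_{s^*}}{s^*-s}+\hat d_l\,\frac{\omega_s}{\mathrm i\pi sN}\Big).\tag{6}$$

At $t_j$ we have $\omega_s=\omega_{s^*}=e^{2\pi\mathrm ilj/q}$. The factor multiplying $\hat x_l$ takes this same value there, and its derivative vanishes. Fourier inversion gives

$$v_N(t_j)=x^j(t_j)+O(1/N),\qquad \dot v_N(t_j)=(\dot x^j+d^j)(t_j)+O(1/N).$$

Both errors are zero if $q=1$.

Lemma 3 with $m=2$ applies to every term of (6):

- By (5), $\hat d_0$ vanishes near $J(2)$.
- By (4) and conjugation, $\hat x_l$ vanishes near $J(|s^*|)$ for $l\neq0$, and $|s|\le|s^*|$.
- By (3), $\hat d_l$ vanishes near $J(1)$ for $l\ne0$, and $|s|\le1$.

Take the real part of the resulting polynomial approximation of $v_N$. Add the affine function that makes the end points exact, and call the result $x_N$. This correction is of the same order as the errors above.

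Let $u_N$ interpolate the values $u^j(t_j)$. The two estimates follow from Assumption 1. The costs converge as Riemann sums over the residue classes modulo $q$. ∎

**Theorem 2 (Continuum limit).** *Let Assumptions 1 and 2 hold. Then*

$$\liminf_{N\to\infty}V_N\ge V(0+).$$

*If $N\delta_N\to\infty$, then also $\limsup V_N\le V(0)$. Moreover, there is a sequence $\underline\delta_N\to0$ such that $V_N\to V(0+)$ whenever $\delta_N\ge\underline\delta_N$.*

**Remark 2.** If $V(0+)=V(0)$, then $V_N\to V(0)$ for every tolerance with $N\delta_N\to\infty$. Since $V$ is monotone, this equality holds for the constraint $h\le c\mathbf 1$ at all but countably many levels $c$.

**Proof:** The proof has four steps. Steps (1)–(3) turn a feasible point of $P_N$ into an admissible system of branches with almost no increase in cost. Step (4) gives the upper bounds.

Consider feasible points along a sequence $N\to\infty$. Their nodal values lie in $K_1$, so $[x_N]_2$ is bounded. Fix a small $\gamma>0$. Constants in $O(\gamma)$ depend only on the problem data. The estimates hold for $N$ large in terms of $\gamma$, and $o(1)$ refers to $N\to\infty$ with $\gamma$ fixed.

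**Step (1).** We construct the branches. Let $J^+(s)$ be the dilation of $J(s)$ about $1/2$ by the factor $1+\gamma$. The map $\lambda(t)=\frac12+(1-\gamma)(t-\frac12)$ sends $J^+(s)$ into the interior of $J(s)$. By compactness there is $\epsilon>0$ such that

$$\sigma_2(\lambda(t))\le s-2\epsilon\qquad\text{for } 1\le s\le2,\ t\in J^+(s).\tag{7}$$

Choose a Schwartz function $\phi\ge0$ of integral one, with Fourier transform supported in $[-\pi\epsilon,\pi\epsilon]$. Put $\kappa=\phi*\mathbf 1_{[0,q]}$. Then

$$\sum_{j\equiv r\ (\mathrm{mod}\ q)}\kappa(\theta-j)=1,\qquad \int\kappa=q,\qquad \int\kappa(\theta)e^{2\pi\mathrm il\theta/q}\,d\theta=0\quad(l\in\mathbb Z\setminus\{0\}).\tag{8}$$

The product $\kappa(\theta)(1-\kappa(\theta))$ is at most the mass of $\phi$ outside $(-d,d)$, where $d=\operatorname{dist}(\theta,\{0,q\})$. Its sum over any translate of $\mathbb Z$ is therefore bounded by a constant $C_\phi$ independent of $q$. Fix $q\ge C_\phi/\gamma$.

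Set $z_j=z_0$ for $j\notin\{0,\dots,N\}$. Define

$$\kappa_j(t)=\kappa(N\lambda(t)-j),\qquad Z^r=(X^r,U^r)=\sum_{j\equiv r}\kappa_jz_j .$$

The added indices contribute $O(N^{-\infty})$ to all sums below. By (8) and convexity, each $Z^r$ is a smooth path in $K_{\delta_N}$, and

$$\|Z^r-z_j\|\le(1-\kappa_j)\operatorname{diam}K_1\qquad\text{for } j\equiv r .$$

Multiply this by $\kappa_j/q$ and sum over $j$. By the choice of $q$ and the Lipschitz bounds,

$$\langle\Phi(Z)\rangle=\frac1q\sum_j\kappa_j\Phi(z_j)+O(\gamma)\qquad\text{for }\Phi=f,\ F.\tag{9}$$

Now integrate (9) over $J(2)$. Replacing $\lambda(t)$ by $t$ changes the integral by $O(\gamma)$, by a change of variables. The numbers $q^{-1}\int_{J(2)}\kappa(Nt-j)\,dt$ differ from $w\mathbf 1_{\{t_j\in J(2)\}}$ by amounts whose absolute sum is $o(1)$. Hence

$$\int_{J(2)}\langle F(Z)\rangle\,dt=w\sum_{t_j\in J(2)}F(z_j)+O(\gamma).\tag{10}$$

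**Step (2).** We show that the branches nearly satisfy (4) and (5). By (7), Lemma 2(ii) applies on $\lambda(J^+(2))$ with $g=\kappa$ and $\beta=\epsilon$. With the dynamic constraint and (9), it gives

$$\langle\dot X\rangle=\frac{1-\gamma}{q}\sum_{j=0}^N\kappa_j\,\dot x_N(t_j)+o(1)=\langle f(Z)\rangle+O(\gamma)\quad\text{on }J^+(2).\tag{11}$$

Next let $1\le l\le q/2$ and $s=2l/q$. By (8), the function $\kappa(\theta)e^{\mathrm i\pi s\theta}$ has integral zero. It is therefore the derivative of a Schwartz function $g$, whose Fourier transform is supported in $[-\pi\beta,\pi\beta]$ with $\beta=s+\epsilon$. Thus

$$\|\hat X_l(t)\|=\frac1q\Big\|\sum_{j=0}^N g'(N\lambda(t)-j)\,x_N(t_j)\Big\|+o(1).$$

By (7), we have $\sigma_2+\beta\le2-\epsilon$ on $\lambda(J^+(2-s))$. Lemma 2(ii) shows that the sum is $O(1/N)$ there. Hence

$$\hat X_l=o(1)\quad\text{uniformly on }J^+(2-2l/q).\tag{12}$$

In particular, $X^r=\langle X\rangle+o(1)$ on $J^+(1)$.

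**Step (3).** We make four corrections. All cutoffs are smooth, with values in $[0,1]$.

(a) Replace $U^r$ by $\langle U\rangle+\chi\,(U^r-\langle U\rangle)$, where the cutoff $\chi$ is zero near $J(1)$ and one outside $J^+(1)$. On $J^+(1)$ the states agree up to $o(1)$. By Assumption 2, $\langle f\rangle$ changes by $o(1)$, $\langle F\rangle$ increases by at most $o(1)$, and still $h\le o(1)$.

(b) For $1\le l\le q/2$, multiply $\hat X_l$ and its conjugate mode by a cutoff that is zero near $J(2-2l/q)$ and one outside $J^+(2-2l/q)$. By (12), this changes $X^r$ by $o(1)$. It leaves $\langle X\rangle$ unchanged. Now (3) and (4) hold.

(c) Add to every $X^r$ the solution $\Delta$ of

$$\dot\Delta=\langle f(X+\Delta,U)\rangle-\langle\dot X\rangle,\qquad\Delta(\tfrac12)=0 .$$

By (11) and Gronwall's inequality, $\Delta$ exists on $J^+(2)$ and is $O(\gamma)$. It is smooth, and (5) now holds as well.

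(d) Let $z_*$ minimize $F$ on $K_{\delta_N}$. Choose a smooth path $z^\circ$ in $K_{\delta_N}$ from $z_0$ to $z_N$ that equals $z_*$ on $[\gamma,1-\gamma]$. Replace $Z^r$ by $\chi Z^r+(1-\chi)z^\circ$, where now $\chi$ is one near $J(2)$ and is supported in the interior of $J^+(2)$. This preserves (3)–(5).

The resulting system has the same end points as $x_N$ and is admissible for $P_\infty(C\gamma)$. Its running cost outside $J(2)$ is

$$(1-|J(2)|)F(z_*)+O(\gamma)\le w\sum_{t_j\notin J(2)}F(z_j)+O(\gamma).$$

Together with (10), this gives $V(C\gamma)\le I_N+C\gamma$ for large $N$. Letting $N\to\infty$ and then $\gamma\to0$ proves the lower bound.

**Step (4).** If $N\delta_N\to\infty$, the polynomials of Theorem 1 with $c=0$ are feasible for large $N$. Hence $\limsup V_N\le V(0)$.

For the last claim we may assume $V(0+)<\infty$. Apply Theorem 1 with $c=1/n$. It gives an increasing sequence $N_n$ such that, for $N\ge N_n$, the program with tolerance $2/n$ has value at most $V(0+)+1/n$. Take $\underline\delta_N=2/n$ for $N_n\le N<N_{n+1}$. ∎

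For convex problems one branch suffices. Define

$$F_*=\min_{K_0}F,\qquad E_*=\inf\{E(a,b):\ e(a,b)=0,\ (a,u),(b,u')\in K_0\text{ for some }u,u'\}.$$

Let $V_J$ be the infimum of $\int_{J(2)}F(x,u)\,dt$ over smooth solutions of $\dot x=f(x,u)$ on $J(2)$ with $h\le0$ and free end points.

**Corollary 1 (Convex problems).** *In addition to Assumptions 1 and 2, let $f$ be affine and $F$ convex. Suppose that some smooth solution on $J(2)$ satisfies $h<0$. If $\delta_N\ge N^{-A}$ for some $A$, then*

$$\lim_{N\to\infty}V_N=E_*+\Big(1-\frac{\sqrt3}2\Big)F_*+V_J .$$

**Proof:** Define $E_*(c)$, $F_*(c)$ and $V_J(c)$ using the constraint $h\le c\mathbf 1$. Averaging the branches on $J(2)$ and using Jensen's inequality gives

$$V(c)\ge E_*(c)+(1-\sqrt3/2)F_*(c)+V_J(c).$$

The first two functions are right-continuous at $0$ by compactness. The third is convex and finite near $0$, hence continuous there. Theorem 2 gives the lower bound.

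Conversely, let $c<0$ be small and take a pair that nearly attains $V_J(c)$. Extend its input smoothly and solve the differential equation, so that it is defined and satisfies $h\le0$ near $J(2)$. As in Step (3)(d), join it to a minimizer of $F$ on $K_0$ and to end points attaining $E_*$. Apply Theorem 1 with $q=1$, and let $c\uparrow0$. ∎

## 6 Uniform limits of feasible points

The polynomials in Theorem 1 may be large between the nodes. The hypothesis of uniform convergence in [4] excludes this. It enlarges the window, but only to $J_\infty(2)\approx[0.026,\,0.974]$, which has length $\sqrt{1-\pi^{-2}}$.

**Theorem 3 (Uniform limits).** *Let Assumption 1 hold.*

*(i) If feasible points of $P_N$ converge uniformly to $(x,u)$, then $\dot x=f(x,u)$ on $J_\infty(2)$.*

*(ii) Let $\delta_N\ge N^{-A}$ for some $A$. Let a smooth pair $(x,u)$ satisfy the boundary and path constraints of $P$, and satisfy the dynamics near $J_\infty(2)$. Then it is a uniform limit of feasible points of $P_N$.*

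**Proof:** (i) Let $\psi$ be a test function supported in the interior of $J_\infty(2)$. Lemma 2(i), with $m=\infty$, $\nu=1$ and $k=\beta=0$, gives

$$w\sum_j(\dot\psi x_N+\psi\dot x_N)(t_j)\to0 .$$

By the dynamic constraint and uniform convergence, $\int(\dot\psi x+\psi f(x,u))\,dt=0$. This is the claimed equation.

(ii) Let

$$v_N=x+(f(x,u)-\dot x)\frac{\sin2\pi Nt}{2\pi N}.$$

Then $v_N\to x$ uniformly. At each node, $v_N=x$ and $\dot v_N=f(x,u)$. By Lemma 3 with $m=\infty$, we can approximate $v_N$ in $\mathcal C^1$, and $u$ uniformly, with error $O(N^{-A-1})$. An affine correction of the same order makes the end points exact. ∎

If $h<0$ along $(x,u)$, the polynomials in (ii) eventually satisfy the path constraints for all $t$. Enforcing those constraints between the nodes therefore does not restore the dynamics.

**Remark 3.** If the Bernstein coefficients of $x_N$ are $O(N^A)$, then

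$$\|x_N(\zeta)\|\le CN^A(|\zeta|+|1-\zeta|)^N\le CN^Ae^{CNy^2}$$

for $\tau$ in a compact subset of $(0,1)$. The proof of Lemma 2(i) then works throughout $(0,1)$, with $\sigma_m$ replaced by $0$. So a sequence whose uniform limit violates the dynamics has coefficients bounded by no power of $N$. This may explain why the local solver used in [4] does not report such points.

## 7 Differentially flat systems

For flat systems one can represent the flat output by a polynomial and differentiate it exactly, as in [5]. No tolerance is needed, yet windows still appear.

Fix $m\ge2$. For $p:[0,1]\to\mathbb R^d$, let $Dp=(p,\dot p,\dots,p^{(m-1)})$. Let $K\subset\mathbb R^{md}$ be compact and convex, with $0$, $\bar z_0$ and $\bar z_1$ in its interior. Let $F:\mathbb R^{md}\to\mathbb R$ be convex.

**Problem 4 (Problem $Q_N$).** Over $p$ of degree at most $N$, minimize $w\sum_jF(Dp(t_j))$ subject to

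$$Dp(t_j)\in K\quad(0\le j\le N),\qquad Dp(0)=\bar z_0,\qquad Dp(1)=\bar z_1 .$$

**Theorem 4 (Nested windows).** *Let $\nu_k=\lceil(m-k)/2\rceil$. The optimal values of $Q_N$ converge to the infimum of $\int_0^1F(\eta)\,dt$ over measurable $\eta=(\eta_0,\dots,\eta_{m-1}):[0,1]\to K$ satisfying, in the sense of distributions,*

$$\dot\eta_{k-1}=\eta_k\quad\text{in the interior of }J_m(2\nu_k),\qquad k=1,\dots,m-1.\tag{13}$$

The window $J_m(2\nu)$ has length $\sqrt{1-(m\sin(\pi\nu/m))^{-2}}$. For $m=3$, both equations survive on a window of length $\sqrt{23/27}$. For $m=4$, the first survives on length $\sqrt{15/16}$ and the other two on length $\sqrt{7/8}$. As $m\to\infty$, the innermost window tends to that of Theorem 3.

**Proof:** We prove the lower bound, reduce the upper bound to smooth $\eta$, and then construct the polynomials.

**Step (1).** Given feasible $p_N$, let $\eta^N=Dp_N(t_j)$ on $[jw,(j+1)w)$. Pass to a subsequence that realizes the lower limit of the costs and converges weakly-$*$ to some $\eta$. By convexity, $\eta$ takes values in $K$, and $\int F(\eta)$ is at most that lower limit.

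Apply Lemma 2(i) to $p_N^{(k-1)}$, with $\nu=\nu_k$, $\beta=0$ and $\psi$ supported in the interior of $J_m(2\nu_k)$. Only derivatives of order at most $k+2\nu_k-2\le m-1$ occur, so the terms with $i\ge2$ are $O(1/N)$. Multiplying by $w$ and passing to the limit gives $\int(\dot\psi\eta_{k-1}+\psi\eta_k)=0$. This is (13).

**Step (2).** Let $\eta$ satisfy (13), and let $\mu<1$ be close to $1$. The functions $\mu^k\eta_k(\frac12+\mu(t-\frac12))$ are defined near $[0,1]$ and satisfy each equation near its window. Mollify them and multiply by a suitable constant $1-O(1-\mu)$, so that their values lie in the interior of $K$. Then join them by convex combinations to $\bar z_0$ and $\bar z_1$ on short end intervals.

These changes are arbitrarily small in $L^1$. We may thus assume that $\eta$ is smooth, lies in the interior of $K$, has the prescribed end values, and satisfies each equation near its window.

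**Step (3).** Define $a_0,\dots,a_{m-1}$ recursively by

$$\eta_r=\sum_{k\le r}\binom rk a_k^{(r-k)},\qquad r=0,\dots,m-1.$$

Since $\nu_1\ge\dots\ge\nu_k$, the first $k$ equations hold near $J_m(2\nu_k)$. There $\eta_r=\eta_0^{(r)}$ for $r\le k$. Hence $a_k$ vanishes near $J_m(2\nu_k)$ for $k\ge1$.

For $k\ge1$, choose a $1$-periodic trigonometric polynomial $S_k$ of degree at most $\nu_k$ with

$$S_k^{(k)}(0)=1,\qquad S_k^{(r)}(0)=0\quad(k<r<m).$$

To do so, use cosines if $k$ is even and sines if $k$ is odd, with frequencies $1,\dots,\nu_k$. Parity leaves $\nu_k$ conditions, and they form a nonsingular Vandermonde system. Put

$$v_N(t)=a_0(t)+\sum_{k=1}^{m-1}N^{-k}a_k(t)S_k(Nt).$$

Leibniz's rule gives $Dv_N(t_j)=\eta(t_j)+O(1/N)$. By Lemma 3, some real polynomial of degree at most $N$ satisfies the same estimate. A Hermite correction of degree $2m-1$ and size $O(1/N)$ makes the end values exact. The result is feasible for large $N$, and its cost tends to $\int F(\eta)$. ∎

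## 8 Examples

### 8.1 Example 1: A linear-quadratic problem

Let $\dot x=u$, $F=x^2+(u-1)^2$ and $|x|,|u|\le2$, with free end points and $E=0$. On a central interval of length $L$, the minimizer is $x=\sinh(t-\frac12)/\cosh(L/2)$. Its cost is $L-2\tanh(L/2)$.

The value of Problem $P$ is thus about $0.0758$, whereas Corollary 1 gives

$$V_N\to\frac{\sqrt3}2-2\tanh\frac{\sqrt3}4\approx0.0504 .$$

### 8.2 Example 2: A trajectory that splits

Let $x\in\mathbb R^2$ with no input, and let $\dot x=-x$, $h=\|x\|^2-1$ and $F=1-\|x\|^2$. Take free end points and $E=0$. Let $\alpha$ be the left end point of $J(2)$.

By (5), $\|\langle x\rangle\|^2\le(1+c)e^{-2(t-\alpha)}$ on $J(2)$. The branches coincide on $J(1)$, and $F\ge-c$ elsewhere. Hence $V(0+)$ is at least

$$\int_{J(1)}\big(1-e^{-2(t-\alpha)}\big)dt=\frac{\sqrt2}2-e^{-\sqrt3/2}\sinh\frac{\sqrt2}2\approx0.384 .\tag{14}$$

For the reverse bound, take the two branches $(\xi,\pm\chi\sqrt{1-\xi^2})$. Here $\xi$ is smooth, $|\xi|<1$, and $\xi=(1-\gamma)e^{-(t-\alpha)}$ near $J(2)$. The cutoff $\chi$ vanishes near $J(1)\cup\{0,1\}$ and equals one at distance at least $\gamma$ from that set. These systems are admissible for $c=0$, and their costs tend to (14) as $\gamma\to0$.

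So $V_N$ converges to (14) whenever $N\delta_N\to\infty$. The infimum over single branches is about $0.454$, and the value of Problem $P$ is about $0.568$. Branching is therefore essential to the limit.

### 8.3 Example 3: Uniform convergence to an infeasible pair

Minimize $\int_0^1\sqrt{1+u^2}\,dt$ subject to $\dot x=u$, $x(0)=0$, $x(1)=1$ and $|x|,|u|\le2$. The assumptions of [4] hold, and the optimal value is $\sqrt2$. Use either tolerance proposed there, of order $N^{-1/2}$ or $N^{-1}$.

Let $x$ rise smoothly from $0$ to $1$ on $[0,0.02]$ and remain constant afterwards. Let $u=0$. Theorem 3(ii) gives feasible points $(x_N,0)$ converging uniformly to $(x,0)$. Their cost is $1$, so they are global minimizers of $P_N$. Their limit is smooth but violates the dynamics.

This contradicts [4, Theorem 2]. Step (1) of that proof passes to the limit in $\dot x_N$, which uniform convergence of $x_N$ does not justify.

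## 9 Conclusions

Bernstein collocation at equidistant nodes has an explicit continuum limit. That limit retains the dynamics on a central window, retains their average on a larger one, and decouples the boundary conditions from the motion. Uniform convergence and exact differentiation of flat outputs change the windows, but neither extends them to the whole horizon.

These results concern the global optima of the nodal program. They do not apply to the formulation of [7], which constrains the Bernstein coefficients. For nonconvex path constraints, such as obstacles, Theorem 1 still bounds the limit from above, but we have not proved a matching lower bound.

## Appendix: Proofs of Lemmas 1–3

### A.1 Two tools

Let $0\le\sigma\le m<\infty$. We say that a monic polynomial $Q$ with zeros in $[0,1]$ *follows* $\sigma$ if

$$\Big|\#\{\text{zeros}\le t\}-N\int_0^t\sigma\Big|\le M\qquad(0\le t\le1),$$

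with $M$ independent of $N$. Let $d(\zeta)$ be the smaller of $1$ and the distance from $\zeta$ to the zeros. Then, with $C=C(m,M)$,

$$(d(\zeta)/N)^C\le|Q(\zeta)|\,e^{-NU_\sigma(\zeta)}\le N^C,\qquad\zeta\in\Omega.\tag{15}$$

To prove this, suppose first that $|y|\ge1/N$. The function $t\mapsto\log|\zeta-t|$ has supremum norm and total variation $O(\log N)$. Integration by parts gives $\log|Q|-NU_\sigma=O(\log N)$.

If $|y|<1/N$, compare with $\zeta'=\tau+\mathrm i/N$. By (1), $NU_\sigma$ changes by at most $\pi m$. Also,

$$1\le\Big|\frac{Q(\zeta')}{Q(\zeta)}\Big|^2\le\prod_{Q(\xi)=0}\Big(1+\frac1{N^2|\zeta-\xi|^2}\Big).$$

An interval of length $1/N$ contains at most $m+2M$ zeros. The zeros within $1/N$ of $\tau$ therefore contribute at most $(2/d^2)^C$, and the others contribute a bounded factor. This proves (15).

The second tool is the standard almost analytic extension [14, Chapter 8]. For $a\in\mathcal C_c^\infty(-1,2)$, put

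$$\tilde a(\zeta)=\chi(y)\sum_{k\le n}a^{(k)}(\tau)\frac{(\mathrm iy)^k}{k!},$$

where the cutoff $\chi$ equals one near $0$ and has support as small as we wish. Then $|\bar\partial\tilde a|\le C_n|y|^n$. If $\Phi$ is meromorphic with only real poles, of order at most $n$, then

$$-\frac1\pi\iint\bar\partial\tilde a\;\Phi\;d\tau\,dy=\sum\operatorname{Res}(a\Phi),\tag{16}$$

where the residues are computed from the Taylor expansions of $a$. For $\Phi=(\zeta-t)^{-1}$ this is the Cauchy–Pompeiu formula. Higher poles follow by differentiating in $t$, and holomorphic terms contribute zero.

Below, exponents $C$ do not depend on $n$.

### A.2 Proof of Lemma 1

For $m=\infty$ this follows from the Bernstein–Walsh inequality $|p|\le e^{NG_\infty}[p]_\infty$ [13]. Let $m$ be finite.

The polynomial $L(\zeta)=\prod_j(\zeta-t_j)$ follows the density $1$. Let $Q$ have degree $(m-1)N$, with zeros at the quantiles of $m-\sigma_m$, so that it follows this density. The rational function $pQ/L^m$ vanishes at infinity, so it is the sum of its principal parts:

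$$\frac{pQ}{L^m}(\zeta)=\sum_j\frac1{2\pi\mathrm i}\oint_{|\xi-t_j|=|y|/N}\frac{p_j(\xi)Q(\xi)}{L(\xi)^m(\zeta-\xi)}\,d\xi .$$

Here $p_j$ is the Taylor polynomial of $p$ at $t_j$ of degree $m-1$. On these circles $|p_j|\le2[p]_m$ and $|\zeta-\xi|\ge|y|/2$. By (15) and $G_m\ge0$,

$$\Big|\frac{Q}{L^m}(\xi)\Big|\le(N/|y|)^Ce^{-N\ell_m},\qquad \Big|\frac{L^m}{Q}(\zeta)\Big|\le(N/|y|)^Ce^{N\ell_m+NG_m(\zeta)}.$$

Combining these bounds proves the lemma. ∎

### A.3 Proof of Lemma 2

(i) By Property 2, there is $c>0$ such that $G_m(\zeta)\le(2\pi\nu-\pi\beta-c)|y|$ for $\tau$ near the support of $\psi$ and small $|y|$. Bound $p_N^{(k)}(\zeta)$ using Lemma 1 and Cauchy's estimate on the circle of radius $|y|/N$ about $\zeta$. Since $|\sin\pi N\zeta|\ge\frac12|y|e^{\pi N|y|}$ on $\Omega$, the function

$$\Phi(\zeta)=\frac{\omega_s(\zeta)\,p_N^{(k)}(\zeta)}{\sin^{2\nu}\pi N\zeta}$$

satisfies $|\Phi|\le(N/|y|)^Ce^{-cN|y|}$ on the support of $\tilde\psi$. With $a=\psi$, the left side of (16) is therefore at most

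$$C_nN^C\int_0^\infty y^{n-C}e^{-cNy}\,dy=O(N^{2C-n-1}),$$

and $n$ is arbitrary.

Let $\sum_{i=1}^\nu b_i\theta^{-2i}$ be the principal part of $\sin^{-2\nu}\theta$ at $0$. We have $b_1>0$, because $\theta/\sin\theta=\prod_{k\ge1}(1-\theta^2/(k\pi)^2)^{-1}$ has positive even Taylor coefficients. The residue of $\psi\Phi$ at $t_j$ is

$$\sum_{i=1}^\nu\frac{b_i}{(\pi N)^{2i}(2i-1)!}\big(\psi\,\omega_s\,p_N^{(k)}\big)^{(2i-1)}(t_j).$$

Multiplying (16) by $(\pi N)^2/b_1$ gives (i).

(ii) Choose $\psi$ equal to one near the given compact set and supported in $\{\sigma_2+\beta<2\}$. By Fourier inversion, $\tau\mapsto g(Nt-N\tau)$ is a superposition of the functions $\omega_s(\tau)$ with $|s|\le\beta$. The total absolute weight is independent of $N$ and $t$. Part (i) with $\nu=1$ and $k=0$ thus gives

$$\sum_j\Big(g(Nt-j)(\psi p_N)'(t_j)-Ng'(Nt-j)(\psi p_N)(t_j)\Big)=O(N^{-\infty}).$$

Since $g$ and $g'$ decay rapidly, removing $\psi$ changes the sum by $O(N^{-\infty})$. ∎

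### A.4 Proof of Lemma 3

We first find a polynomial $R$ of degree $N+1$ with

$$[R]_m\le N^C,\qquad|R(\zeta)|\ge(|y|/N)^Ce^{NG_m(\zeta)}\quad\text{on }\Omega.\tag{17}$$

For finite $m$, place a zero of multiplicity $m$ at each node outside $B_m$, where $\sigma_m=m$. Place the remaining $N\int_{B_m}\sigma_m+O(1)$ zeros at the quantiles of $\sigma_m$ on $B_m$. The monic polynomial with these zeros follows $\sigma_m$. Let $R$ be that polynomial multiplied by $e^{-N\ell_m}$.

Then (15) gives the lower bound in (17), and also $|R|\le N^C$ on $B_m$. Markov's inequality bounds the derivatives on $B_m$. At all other nodes, the derivatives of order less than $m$ vanish.

For $m=\infty$, take the Chebyshev polynomial $R(\zeta)=T_{N+1}(2\zeta-1)$. On $[0,1]$ we have $|R|\le1$ and $|\dot R|\le2(N+1)^2$. By (2),

$$|R|\ge\sinh((N+1)G_\infty)\ge2|y|e^{NG_\infty}.$$

Now extend $a$ to a function in $\mathcal C_c^\infty(-1,2)$. At points of its support that lie in $B_m\cap(0,1)$, we have $\sigma_m>|s|$. Property 2 and compactness give $c>0$ such that $G_m(\zeta)\ge(\pi|s|+c)|y|$ on the support of $\tilde a$, provided $\chi$ has small enough support. Define

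$$p_N(t)=-\frac1\pi\iint\bar\partial\tilde a(\zeta)\,\omega_s(\zeta)\,\frac{R(\zeta)-R(t)}{R(\zeta)(\zeta-t)}\,d\tau\,dy .$$

This is a polynomial of degree at most $N$. By (16), $a\omega_s-p_N=R\varrho$, where

$$\varrho(t)=-\frac1\pi\iint\frac{\bar\partial\tilde a(\zeta)\,\omega_s(\zeta)}{R(\zeta)(\zeta-t)}\,d\tau\,dy .$$

By (17), for each fixed $k$ and all real $t$,

$$|\varrho^{(k)}(t)|\le C_nN^C\int_0^\infty y^{n-C-k-1}e^{-cNy}\,dy=O(N^{2C+k-n}).$$

Taking $n$ large and applying Leibniz's rule to $R\varrho$ completes the proof. ∎
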